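# Worst-Case Order-Optimal Gain Schedules for Consensus-based Reference Generation in Open-Channel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the reference generation protocol of Fabris, Bellinazzi, Furlanetto and Cenedese can level an open-channel network when each level may change only by a bounded amount per step. Let $n$ bound the number of channels, let $\lambda$ bound the spectral gap from below, and let $K\ge1$ bound the ratio of the initial imbalance to the per-step capacity. Put $\ell=\ln(nK/\lambda)$. Given these bounds, an explicit gain schedule respects the capacities and reaches relative accuracy $\varepsilon$ in
$$O\Big(K\sqrt\ell\,\ln(2/\lambda)+\sqrt{K/\lambda}\;\ell^{3/4}+\big(\ell+\ln(1/\varepsilon)\big)/\sqrt\lambda\Big)$$
steps. It uses negative gains and allows an overshoot of a prescribed fixed fraction of the imbalance bound. A second schedule keeps the gains in $(0,1)$, never overshoots, and takes $O(K\sqrt\ell\ln(2/\lambda)+(\ell+\ln(1/\varepsilon))/\lambda)$ steps. Each bound is worst-case optimal for its range of gains, up to a constant factor, even against gains chosen with full knowledge of the network and its state. Optimality is proved for this protocol when $n$ is large, $\lambda\le1/288$, $\varepsilon\le1/4$, and $K$, $1/\lambda$, $\ln(1/\varepsilon)$ are at most $n^{1/30}$.

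## I. Introduction

An open-channel network (OCN) that has been unevenly filled by a storm should return to a balanced state quickly. However, gates and pumps limit how fast each level can change. A distributed leveling procedure therefore faces two obstacles: the slow spread of information across the network, and a hard bound on every local increment.

Fabris et al. [1] address this problem with a reference generation protocol (RGP). This is a Metropolis–Hastings consensus iteration whose scalar gain is adapted to the channel capacities. Their main theorem proves exponential convergence to the average. The number of steps that it certifies grows exponentially with the radius of the network.

Much more is known without constraints. Spectral estimates give polynomial convergence times for Metropolis weights [2], [3]. Chebyshev step sizes, which go back to Young [4], reduce the dependence on the spectral gap from $1/\lambda$ to $1/\sqrt\lambda$. Yi, Chai and Zhang [5] derive the optimal worst-case consensus rate under time-varying gains. Similar speed-ups are obtained with memory [2], [6], recently also on slowly varying networks [7]. These results do not enforce a prescribed bound on each increment. Work on input saturation, such as [8], does impose bounds, but concerns conditions under which agreement is reached. We know of no earlier result that determines how much acceleration survives under increment constraints.

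**Contributions:** We keep the protocol, weights and constraints of [1] and change only the gain. We assume known bounds on the size, gap, imbalance and capacities. Up to logarithms, the results are as follows.

1. With gains in $(0,1)$, the range used in [1], $K+1/\lambda$ steps suffice.
2. With real gains and a prescribed overshoot margin, $K+\sqrt{K/\lambda}$ steps suffice.
3. In the parameter range stated in the abstract, both counts are necessary in the worst case, while the rule of [1] needs $K/\lambda$ steps.

The upper and lower bounds for items 1 and 2 match in their logarithmic factors too. Neither schedule needs the max-consensus routine that [1] runs at every iteration.

Several ingredients are borrowed. Repeated cycles of long diffusion steps appear in fast explicit diffusion [9]. Their recursive ordering is due to Lebedev and Finogenov [10], and we use it in the reversed form discussed in [11]. The sector estimate behind Lemma 1 is that of Liskevich and Perelmuter [12]. The lower bound uses classical polynomial inequalities [13] and approximate eigenvectors in the spirit of [14]. Counting long steps is also used for lower bounds on gradient descent in [15].

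**Paper organization:** Sec. II recalls the model. Sec. III develops the building blocks of the schedules. Sec. IV gives the algorithm and the two main theorems, which are proved in the Appendix. Sec. V compares the guarantees, and Sec. VI concludes.

## II. Preliminaries

### A. Notation

The all-ones vector is $\mathbf 1$ and the imaginary unit is $\mathrm i$. The symbols $\|\cdot\|_\infty$ and $\|\cdot\|_2$ denote vector norms and the induced matrix norms. A matrix $A$ of order at most $n$ satisfies $\|A\|_\infty\le\sqrt n\,\|A\|_2$. Disagreement is measured by $W(x)=\max_ix_i-\min_ix_i$.

### B. Graph model of an OCN

An OCN is a connected simple graph whose vertices are junctions and whose edges, at least two in number, are channels. The channels communicate over the line graph $\mathcal G$, which has degrees $d_i$, maximum degree $d_M$ and radius $\rho$.

The Metropolis–Hastings matrix $P$ is the symmetric stochastic matrix whose off-diagonal entries are $(1+\max(d_i,d_j))^{-1}$ on the edges of $\mathcal G$ and zero elsewhere. Put $L=I-P$. The spectrum of $L$ lies in $[0,2]$, and its kernel is spanned by $\mathbf 1$. Its smallest positive eigenvalue is called the *gap*.

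### C. Review of the reference generation protocol

The RGP with gain $\eta(k)$ and *step* $s_k=1-\eta(k)$ is
$$x(k+1)=\eta(k)x(k)+(1-\eta(k))Px(k)=(I-s_kL)x(k).\tag{1}$$
It preserves the mean $\alpha$ of $x(0)$. With $\tilde x(k)=x(k)-\alpha\mathbf 1$, we have
$$\tilde x(k)=p_k(L)\tilde x(0),\qquad p_k(z)=\prod_{i<k}(1-s_iz).$$
The download and upload constraints are
$$-c_i^D(k)\le x_i(k+1)-x_i(k)\le c_i^U(k)\qquad\text{for all }i,k.\tag{2}$$

In [1], the data are shifted so that $\alpha=0$, and the gain is
$$\eta(k)=\max\Big\{\eta_L,\;1-\frac{c(k)}{\omega\|x(k)\|_\infty}\Big\}.\tag{3}$$
Here $c(k)$ is the smallest capacity at time $k$, $\omega=2d_M/(1+d_M)\ge1$, and $\eta_L\in(0,1)$. Theorem 1 of [1] shows that $W$ contracts every $\rho$ steps by a factor of at most
$$\bar r=1-\Big(\frac{1-\eta_H}{1+d_M}\Big)^{\rho},\qquad \eta_H=\max\Big\{\eta_L,\;1-\frac{\inf_kc(k)}{\omega\|x(0)\|_\infty}\Big\}.\tag{4}$$

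## III. The role of the gain in constrained regulation

### A. Setup and problem statement

**Assumption 1.** The agents share numbers $n$, $\lambda\in(0,1]$ and $M\ge c>0$ such that:

- there are at most $n$ channels, and the gap is at least $\lambda$;
- $\|\tilde x(0)\|_\infty\le M$;
- every capacity in (2) is at least $c$.

We write $K=M/c$.

The mean $\alpha$ need not be known, since $M=\max\{W(x(0)),c\}$ is a valid choice. A positive lower bound on the capacities is also needed for $\bar r<1$ in (4).

**Problem 1.** Choose the gains in (1) so that (2) always holds and $W(x(k))\le\varepsilon M$ is reached as early as possible.

### B. Proposed blocks of steps

The *polynomial* of a list of steps is the product of the factors $1-sz$ over its entries $s$. For $\psi\in(0,\pi)$ and $m$ a power of two, define lists recursively by
$$\mathcal S(1,\psi)=\Big(\frac1{4\sin^2(\psi/2)}\Big),\qquad \mathcal S(2m,\psi)=\big(\mathcal S(m,\pi-\psi/2),\;\mathcal S(m,\psi/2)\big).$$
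For $j\ge1$, *block* $j$ is the concatenation of $\mathcal S(2^i,\pi/2)$ for $i=0,\dots,j-1$. It has $2^j-1$ steps. For $j\le0$, block $j$ is the single step $2^{2j-3}$. Let $\tau_j$ be the sum of the steps of block $j$, and let $B_j$ be its polynomial.

**Proposition 1.** *For $j\ge1$, $\tau_j=(4^j-1)/6$. For every integer $j$ and every $z\in[0,2]$,*
$$4\le\tau_{j+1}/\tau_j\le5,\qquad |B_j(z)|\le\max\{e^{-\tau_jz},1/2\}.$$
*The polynomial of every initial segment of a block has modulus at most $1$ on $[0,2]$.*

*Proof.* The polynomial bounds are immediate for $j\le0$, so let $j\ge1$. Write $z=2-2\cos\theta$ with $\theta\in[0,\pi/2]$. We have
$$\cos2m\theta-\cos\psi=2\big(\cos m\theta+\cos(\psi/2)\big)\big(\cos m\theta-\cos(\psi/2)\big).$$
By induction, the polynomial of $\mathcal S(m,\psi)$ is therefore $(\cos m\theta-\cos\psi)/(1-\cos\psi)$. Its modulus is at most $1$ when $\psi\ge\pi/2$.

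A proper initial segment of $\mathcal S(m,\psi)$ is a concatenation of complete first halves from the recursion. Each of these has angle at least $\pi/2$. This proves the last assertion.

With $q=2^j$,
$$B_j(z)=\prod_{i<j}\cos(2^i\theta)=\frac{\sin q\theta}{q\sin\theta}.$$
Expansion at $\theta=0$ gives $\tau_j=(q^2-1)/6$, and the ratio bounds follow. If $\theta\le\pi/q$, then $z$ does not exceed the smallest root of $B_j$. All factors then lie in $[0,1]$, so $0\le B_j(z)\le e^{-\tau_jz}$. Otherwise $|B_j(z)|\le1/(q\sin(\pi/q))\le1/2$. ∎

### C. Handling of the capacity constraints

For long steps, $I-sL$ is not stochastic, and a direct use of Euclidean estimates loses a factor $\sqrt n$. The next result avoids this loss. It applies when the steps are small relative to their sum and the high frequencies are already damped.

**Proposition 2.** *Let $\Lambda\ge\max\{2,\ln n\}$ be an integer. Let $p$ be the polynomial of positive steps $s_i$ with sum $t$. Suppose that*
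$$\mu:=\frac et\Big(\Lambda\sum_is_i^2\Big)^{1/2}\le\frac14,\qquad |p(z)|\le e^{-\Lambda/7}\quad\text{for }\Lambda/t\le z\le2.$$
*Then*
$$\|p(L)-e^{-tL}\|_\infty\le\tfrac43\mu^2+2\sqrt n\,e^{-\Lambda/7},$$
$$\|tLp(L)\|_\infty\le2.2\sqrt\Lambda+4t\sqrt n\,e^{-\Lambda/7}.$$

*Proof.* Expand $g(y)=e^yp(y/t)=\sum_mg_my^m$. Then $g_0=1$ and $g_1=0$. For complex $w$,
$$|1-w|^2=1-2\operatorname{Re}w+|w|^2\le e^{-2\operatorname{Re}w+|w|^2}.$$
Hence $|g(y)|\le\exp(\mu^2|y|^2/(2e^2\Lambda))$. Cauchy's estimate on the circle $|y|=e\sqrt{\Lambda m}/\mu$ gives
$$|g_m|\le\mu^m(e\Lambda m)^{-m/2},\qquad m\ge1.\tag{5}$$

Put $h(y)=e^{-y}\sum_{m<\Lambda}g_my^m$. Lemma 1 in App. A gives $\|(tL)^me^{-tL}\|_\infty\le(e\Lambda m)^{m/2}$ for $1\le m\le\Lambda$. Therefore
$$\|h(tL)-e^{-tL}\|_\infty\le\sum_{m\ge2}\mu^m\le\tfrac43\mu^2.$$
Using also $(1+1/m)^{m/2}\le\sqrt e$ and $\sqrt{m+1}\le(4/3)^m$ for $m\ge2$, we get
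$$\|tL\,h(tL)\|_\infty\le\sqrt{e\Lambda}\Big(1+\sqrt e\sum_{m\ge2}\mu^m\sqrt{m+1}\Big)\le\sqrt{e\Lambda}\Big(1+\frac{\sqrt e}6\Big)\le2.2\sqrt\Lambda.$$

It remains to compare $p(y/t)$ with $h(y)$ on $[0,2t]$. If $y\le\Lambda$, then (5) bounds their difference by $\sum_{m\ge\Lambda}\mu^m\le2\cdot4^{-\Lambda}$. If $y\ge\Lambda$, we use that (5) implies $|g_m|\le\mu^m/m!$ for $m<\Lambda$. This gives $|h(y)|\le e^{-3y/4}$, while $|p(y/t)|\le e^{-\Lambda/7}$ by hypothesis.

In both cases the difference is at most $2e^{-\Lambda/7}$. Since $L$ is symmetric, $\|p(L)-h(tL)\|_\infty\le2\sqrt n\,e^{-\Lambda/7}$. Together with $\|L\|_\infty\le2$, this proves both claims. ∎

## IV. Distributed implementation of the proposed schedules

Fix an overshoot margin $\delta\in(0,1]$ and set
$$\Lambda=\Big\lceil14\ln\frac{60nK}{\delta\lambda}\Big\rceil,\qquad N=\Big\lceil15K\sqrt\Lambda+\frac{600\Lambda}\delta\Big\rceil.\tag{6}$$
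Let $j_0,j_1,j_2$ be the smallest integers such that, respectively,
$$N\tau_{j_0}\ge\Lambda,\qquad N\tau_{j_1}\ge\Lambda/\lambda,\qquad\tau_{j_2}\ge1/\lambda.$$

**Algorithm 1 (scheduled RGP).** Each agent runs its row of (1). The *accelerated schedule* has three phases.

1. *Ramp.* Use $s_k=(2k+1)\tau_{j_0}/N$ for $k=0,\dots,N-1$.
2. *Growth.* For $j=j_0+1,\dots,j_1$, run *stage* $j$, which consists of $N$ repetitions of block $j$.
3. *Final phase.* Repeat block $j_2$ indefinitely.

The *convex schedule* runs the ramp and the stages with $j\le\min\{j_1,1\}$. It then uses $s_k=1/2$ indefinitely.

Each iteration requires one exchange between neighbors and a common step counter. To state the results, put $\ell=\ln(nK/\lambda)$ and
$$\Phi_{\rm acc}=K\sqrt\ell\,\ln\frac2\lambda+\sqrt{\frac K\lambda}\;\ell^{3/4}+\frac{\ell+\ln(1/\varepsilon)}{\sqrt\lambda},\qquad
\Phi_{\rm cvx}=K\sqrt\ell\,\ln\frac2\lambda+\frac{\ell+\ln(1/\varepsilon)}{\lambda}.$$

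**Theorem 1.** *Under Assumption 1, both schedules satisfy (2) at all times and drive $x(k)$ to $\alpha\mathbf 1$. Moreover, the following hold for every $\varepsilon\in(0,1/2]$.*

*(i) Under the accelerated schedule, all levels stay in $[\min_ix_i(0)-\delta M,\ \max_ix_i(0)+\delta M]$, and $W(x(k))\le\varepsilon M$ whenever*
$$k\ge N\Big(2+\log_4\frac1\lambda\Big)+13\sqrt{\frac{N\Lambda}\lambda}+\frac6{\sqrt\lambda}\Big\lceil\log_2\frac1\varepsilon\Big\rceil.\tag{7}$$
*For fixed $\delta$, this threshold is $O(\Phi_{\rm acc})$.*

*(ii) Under the convex schedule, $\eta(k)\in[1/2,1)$, all levels stay in $[\min_ix_i(0),\max_ix_i(0)]$, and $W(x(k))\le\varepsilon M$ whenever*
$$k\ge N\Big(2+\log_4\frac1\lambda\Big)+\frac2\lambda\ln\frac{2\sqrt n}\varepsilon.\tag{8}$$
*With $\delta=1$, this threshold is $O(\Phi_{\rm cvx})$.*

In the next theorem the network and initial state are fixed before the gains are chosen. It therefore covers every feedback rule for the gain.

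**Theorem 2.** *There are absolute constants $b>0$ and $n_0$ with the following property. Let $n\ge n_0$, $M>0$, $K\ge1$, $0<\lambda\le1/288$ and $0<\varepsilon\le1/4$, and suppose that*
$$\max\{K,\ 1/\lambda,\ \ln(1/\varepsilon)\}\le n^{1/30}.$$
*Then there is an OCN with at most $n$ channels, gap at least $\lambda$ and all capacities equal to $M/K$, together with a zero-mean initial state with $\|x(0)\|_\infty=M$, such that every trajectory of (1) obeying (2) and $W(x(T))\le\varepsilon M$ satisfies:*

*(i) $T\ge b\,\Phi_{\rm acc}$, for arbitrary real gains;*

*(ii) $T\ge b\,\Phi_{\rm cvx}$, if all gains lie in $[0,1]$;*

*(iii) $T\ge b\,K\ell/\lambda$, if the gains follow (3).*

**Remark 1.** No spectral information is needed to run Algorithm 1. By [2, Lemma 2.2], the edge weights $1/(2\max(d_i,d_j))$ on any connected graph with $n$ vertices give a gap larger than $1/(71n^2)$. The edge weights of $P$ are at least as large, so $\lambda=1/(71n^2)$ is always admissible. For fixed $\delta$, (7) then becomes
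$$O\big(K\ln^{3/2}(nK)+n\sqrt K\,\ln^{3/4}(nK)+n\ln(nK/\varepsilon)\big).$$

## V. Comparison of the guarantees

Take $\alpha=0$, $M=\|x(0)\|_\infty$ and $c=\inf_kc(k)\le M$. Then $1-\eta_H\le1/K$ in (4), which gives the first row of the table. The second row is the standard spectral estimate for the constant step $1/(2K)$. That step is feasible because $\|Lx(k)\|_\infty\le2M$. The last column evaluates the guarantees on a chain of $n$ channels with $K=n$ and fixed $\varepsilon$, omitting logarithms.

| Gain | Order of the certified number of steps | Chain, $K=n$ |
|---|---|---|
| Rule (3), bound (4) | at least $\rho\,(K(1+d_M))^\rho\ln(1/\varepsilon)$ | $n^{\Omega(n)}$ |
| Constant step | $(K/\lambda)\ln(n/\varepsilon)$ | $n^3$ |
| Convex schedule | $\Phi_{\rm cvx}$ | $n^2$ |
| Accelerated schedule | $\Phi_{\rm acc}$ | $n^{3/2}$ |

By Theorem 2(iii), no sharper analysis of rule (3) can remove the product $K/\lambda$ from a general bound.

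These comparisons concern orders of growth. The constants in (6) and in Theorem 2 are not optimized, and no practical advantage is claimed on a network as small as the case study of [1]. Theorem 1 assumes exact arithmetic. Theorem 2 concerns protocol (1), and does not cover schemes that first compute $\alpha$ in auxiliary variables and then move directly to it.

## VI. Conclusions and further research

Scheduling the gain of the RGP replaces the product of the capacity ratio and the inverse gap by their sum, up to logarithms. With negative gains and an overshoot margin, the inverse gap is further replaced by the geometric mean of the two. In the parameter range of Theorem 2, both convergence times are determined up to constant factors.

The networks used for the lower bound have large degrees. The optimal order remains open for planar networks, and for gaps as small as $n^{-2}$.

## Appendix

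### A. Preliminary lemmas

**Lemma 1.** *Let $t>0$ and $\Lambda\ge\ln n$. For integers $1\le m\le\Lambda$,*
$$\|(tL)^me^{-tL}\|_\infty\le(e\Lambda m)^{m/2}.$$

*Proof.* We first show that
$$\|e^{-wL}\|_\infty\le n^{\sin^2(\theta/2)}\qquad\text{if }|\arg w|=\theta\le\pi/2.\tag{9}$$
This follows from the contraction property of [12], whose short proof in the finite case we include. For $\theta=0$, the matrix is stochastic. Otherwise define $q\ge2$ by $1-2/q=\cos\theta$, so that $1/q=\sin^2(\theta/2)$.

Let $\chi(y)=|y|^{q-2}y$ on $\mathbb C$. Its derivative at $y\ne0$ in the direction $v$ is
$$\tfrac q2|y|^{q-2}\Big(v+(1-\tfrac2q)\frac{y^2}{|y|^2}\,\bar v\Big).$$
This makes an angle of at most $\arcsin(1-2/q)=\pi/2-\theta$ with $v$. Integrating along a segment shows that $(y-y')\overline{(\chi(y)-\chi(y'))}$ lies in the sector $|\arg|\le\pi/2-\theta$. Hence, for $y(r)=e^{-rwL}y(0)$,
$$\frac{d}{dr}\|y\|_q^q=-q\operatorname{Re}\Big[w\sum_{i<j}P_{ij}(y_i-y_j)\overline{(\chi(y_i)-\chi(y_j))}\Big]\le0.$$
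Thus $\|y(1)\|_\infty\le\|y(0)\|_q\le n^{1/q}\|y(0)\|_\infty$, which is (9).

On the circle $|w-t|=t\sqrt{m/\Lambda}$, we have $\sin^2(\theta/2)\le\frac12\sin^2\theta\le m/(2\Lambda)$. So $\|e^{-wL}\|_\infty\le e^{m/2}$ there. Cauchy's estimate gives
$$\|(tL)^me^{-tL}\|_\infty\le m!\,(\Lambda/m)^{m/2}e^{m/2}\le(e\Lambda m)^{m/2}.\qquad∎$$

**Lemma 2.** *If $p$ is the polynomial of steps $s_i\in(0,1/4]$ with sum $t>0$, then $\|Lp(L)\|_\infty\le2/\sqrt t$.*

*Proof.* Write $p(L)=\sum_m\beta_mP^m$, where $(\beta_m)$ is the law of a sum of independent Bernoulli variables with means $s_i$. This law is log-concave, hence unimodal. Therefore
$$\|Lp(L)\|_\infty\le\sum_m|\beta_m-\beta_{m-1}|=2\max_m\beta_m.$$
Put $v=\sum_is_i(1-s_i)\ge3t/4$. Since $|1-s+se^{\mathrm i\theta}|^2=1-4s(1-s)\sin^2(\theta/2)$, Fourier inversion gives
$$\beta_m\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\theta^2/\pi^2}\,d\theta\le\sqrt{\frac\pi{8v}}\le\frac1{\sqrt t}.\qquad∎$$

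### B. Convergence analysis

*Proof of Theorem 1.* Put $t_k=\sum_{i<k}s_i$. To establish (2), it suffices to bound each increment by $c$ in the maximum norm. We start with the accelerated schedule.

*Ramp.* Since $N\ge600\Lambda$, we have $j_0\le0$ and $\tau:=\tau_{j_0}<4\Lambda/N$. All ramp steps are at most $1/4$, so the updates are stochastic and preserve the range of the levels.

For $1\le k<N$, we have $t_k=k^2\tau/N$ and $s_k\le3k\tau/N$. Lemma 2 bounds the increment by
$$2Ms_k/\sqrt{t_k}\le6M\sqrt{\tau/N}\le12M\sqrt\Lambda/N\le c.$$
At $k=0$, the increment is at most $2M\tau/N$, which obeys the same bound.

*Growth.* Regard the ramp as stage $j_0$. The steps of stage $j$ then sum to $N\tau_j$ for every $j_0\le j\le j_1$. By Proposition 1, from the end of stage $j$ onward,
$$|p_k(z)|\le\max\{e^{-N\tau_jz},2^{-N}\},\qquad z\in[0,2].\tag{10}$$

Let $k$ be any time in a stage $j>j_0$, including its endpoints, and write $t=t_k$. Then
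$$N\tau_{j-1}\le t\le\tfrac43N\tau_j\le7N\tau_{j-1}\le7\Lambda/\lambda.$$
Applying (10) for stage $j-1$ gives $|p_k(z)|\le e^{-\Lambda/7}$ for $\Lambda/t\le z\le2$. Every step up to the end of stage $j$ is at most $\tau_j\le5t/N$. So $\mu^2\le5e^2\Lambda/N\le\delta/16$, and Proposition 2 applies.

By (6), $e^{-\Lambda/14}\le\delta\lambda/(60nK)$. Also $\sqrt\Lambda\,e^{-\Lambda/14}\le1.61$. Hence
$$4t\sqrt n\,e^{-\Lambda/7}\le\frac{28\cdot1.61}{60}\sqrt\Lambda\le0.8\sqrt\Lambda,\qquad 2\sqrt n\,e^{-\Lambda/7}\le\frac\delta{30}.$$
It follows that
$$\|Lp_k(L)\|_\infty\le3\sqrt\Lambda/t,\qquad\|p_k(L)-e^{-tL}\|_\infty\le\delta.\tag{11}$$
Each increment of stage $j$ is thus at most $(5t/N)(3\sqrt\Lambda/t)M\le c$. Since $e^{-tL}$ is stochastic, (11) also gives the stated range of the levels.

*Final phase.* The vector $\tilde x(0)$ is a combination of eigenvectors with eigenvalues in $[\lambda,2]$. By (10), from the end of stage $j_1$ onward,
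$$\|\tilde x(k)\|_2\le\sqrt n\,Me^{-\Lambda}\le\delta c/60.\tag{12}$$
This implies both the increment bound and the range bound. Each repetition of block $j_2$ at least halves $\|\tilde x\|_2$, and no initial segment of the block increases it. So $x(k)\to\alpha\mathbf 1$, and $W\le\varepsilon M$ holds permanently after $\lceil\log_2(1/\varepsilon)\rceil$ repetitions.

*Number of steps.* Proposition 1 gives $j_1-j_0\le1+\log_4(1/\lambda)$. The ramp and the stages with one-step blocks therefore take at most $N(2+\log_4(1/\lambda))$ steps.

Since $4^{j_1}/8\le\tau_{j_1}<5\Lambda/(N\lambda)$, the other stages take at most $N2^{j_1+1}\le13\sqrt{N\Lambda/\lambda}$ steps. Finally, $4^{j_2}=6\tau_{j_2}+1<31/\lambda$, so block $j_2$ has fewer than $6/\sqrt\lambda$ steps. This proves (7).

*Convex schedule.* All steps lie in $(0,1/2]$, so the updates are stochastic and do not increase $\|\tilde x\|_2$. Only the feasibility of the trailing steps $s_k=1/2$ remains to be checked.

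If $j_1\le1$, then (12) applies. If $j_1>1$, then (11) at the end of stage $1$ gives $\|Lx\|_\infty\le6M\sqrt\Lambda/N$, because $t\ge N/2$. This norm does not increase afterward, since $Lx(k+1)=(I-L/2)Lx(k)$. The increments are therefore at most $3M\sqrt\Lambda/N\le c$.

After $m$ trailing steps, $W\le2\sqrt n\,M(1-\lambda/2)^m$. This proves convergence and (8).

For fixed $\delta$, we have $\Lambda=O(\ell)$ and $N=O(K\sqrt\ell+\ell)$. Since $\ln(2/\lambda)=O(1/\sqrt\lambda)$, the thresholds (7) and (8) have the stated orders. ∎

### C. Optimality analysis

We use three classical facts about a polynomial $p$ of degree at most $T$; see [13].

- *Markov's inequality.* On an interval $\mathcal I$, $\max_{\mathcal I}|p'|\le2T^2|\mathcal I|^{-1}\max_{\mathcal I}|p|$.
- *Bernstein's growth bound.* For complex $w$, $|p(w)|\le\max_\pm|w\pm\sqrt{w^2-1}|^T\max_{[-1,1]}|p|$.
- *Jensen's bound.* If $p(0)=1$, the number of zeros in $|z|\le r$, counted with multiplicity, is at most $\ln\max_{|z|=er}|p(z)|$.

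*Proof of Theorem 2.* Throughout, $n$ exceeds a sufficiently large absolute constant. Let $D=\lfloor(\log_2n)/20\rfloor$. Let $Q$ be the power of two in $(n^{1/6}/2,n^{1/6}]$. Let $J\ge1$ be the largest integer with $2^{-J}\ge144\lambda$. Then
$$D=\Theta(\ell),\qquad J+1=\Theta(\ln(2/\lambda)),\qquad2^J\le Q.$$
A number $a_0\in[1/24,1/23]$ will be fixed in Step 2. Put $a_j=2^{-j}a_0$, so that $6\lambda\le a_J\le13\lambda$.

**Step 1: a weighted graph.** Let $A$ be the adjacency matrix of the complete binary tree with depths $0,\dots,2D$. A *module* is one of the following pairs $(\Gamma,f)$ of a matrix and a vector.

- (M1) For each $j=0,\dots,J$: $\Gamma=a_j(3I-A)$ and $f_v=e^{\mathrm i\theta\operatorname{depth}(v)}$, where $\theta=D^{-1/2}$.
- (M2) $\Gamma=a_J(3I-A)$ and $f=\mathbf 1$.
- (M3) For each integer multiple $z$ of $a_0/Q$ in $[a_J,a_0]$: a single vertex, with $\Gamma=z$ and $f=1$.

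Let $\kappa_v\ge0$ be the row sum of $\Gamma$ at $v$. In a tree with parameter $a$, it equals $a$ at the root, $2a$ at the leaves, and zero elsewhere.

Take four copies of each module, and give each tree edge the weight $a$ of its tree. Let $R$ be the total number of vertices, which does not depend on $a_0$. Add $R$ *reservoir* vertices. Join each module vertex $v$ to each reservoir vertex with weight $\kappa_v/R$. Let $\mathcal L$ be the resulting weighted Laplacian.

If $\bar y$ is the reservoir mean of a real vector $y$, then
$$y^\top\mathcal Ly=\sum_{\text{copies}}(y-\bar y\mathbf 1)^\top\Gamma(y-\bar y\mathbf 1)+\frac{\sum_v\kappa_v}R\sum_{w\in\text{reservoir}}(y_w-\bar y)^2.$$
A binary tree has $\|A\|_2\le2\sqrt2$, so every $\Gamma$ has smallest eigenvalue at least $(3-2\sqrt2)a_J\ge a_J/6$. More than half the vertices of each tree are leaves, so $\sum_v\kappa_v/R\ge a_J$. Hence the weighted graph is connected and has gap at least $a_J/6\ge\lambda$.

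Define $g$ to be $M\operatorname{Re}(\mathrm i^rf)$ on copy $r=0,1,2,3$ of each module, and zero on the reservoir. Then $g$ has zero mean and $\|g\|_\infty=M$.

Consider the vectors that vanish on the reservoir and sum to zero over the four copies of each vertex. They form an invariant subspace containing $g$, on which $\mathcal L$ acts as $\Gamma$ in each copy. Consequently, for every real polynomial $p$ and every module,
$$\|p(\mathcal L)g\|_\infty\ge\frac M{\sqrt2}\,\|p(\Gamma)f\|_\infty.\tag{13}$$
The factor $1/\sqrt2$ can be omitted for (M2) and (M3), where $f$ is real.

**Step 2: realization as an OCN.** Put
$$\Delta=24RQ,\qquad u=\frac1{2\Delta-1},\qquad a_0=2RQu\in[1/24,1/23].$$
Every weight in Step 1 has the form $u\,m_{vw}$ with $m_{vw}$ an even integer. The total weight at any vertex is at most $3a_0$, so $m_v:=\sum_wm_{vw}\le\Delta/4$.

Build a simple graph $H$ by replacing each vertex $v$ with a group $\{v\}\times\mathbb Z_{\Delta+1}$.

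- For $v<w$ in a fixed ordering, join $(v,i)$ to $(w,i+h)$ for $0\le h<m_{vw}$.
- Inside group $v$, join all pairs except those with difference $\pm1,\dots,\pm m_v/2$.

Then $H$ is $\Delta$-regular. Let $L_H$ be its combinatorial Laplacian. On vectors that are constant on each group, $uL_H$ acts as $\mathcal L$. On the orthogonal complement, which is also invariant, the edges inside the groups give
$$u\,y^\top L_Hy\ge u\big(\Delta+1-2\max_vm_v\big)\|y\|_2^2\ge\tfrac14\|y\|_2^2.$$
So $H$ is connected and $uL_H$ has gap at least $\lambda$.

Take $H$ as the OCN. Since $R\le4((J+2)2^{2D+1}+Q)=O(n^{1/6})$, it has $R\Delta(\Delta+1)=O(n^{5/6})\le n$ channels. Its line graph is $(2\Delta-2)$-regular, so all Metropolis–Hastings edge weights equal $u$. If $E$ is the unsigned vertex–edge incidence matrix of $H$, then
$$L=u(2\Delta I-E^\top E),\qquad uL_H=u(2\Delta I-EE^\top).$$
Apart from the value $2\Delta u>1$, these matrices have the same eigenvalues and multiplicities. So the gap of $L$ is at least $\lambda$. Moreover, $LE^\top=E^\top uL_H$.

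Extend $g$ to be constant on each group, and set $x(0)=\frac12E^\top g$. This vector has zero mean because $H$ is regular. The map $\frac12E^\top$ averages the two endpoint values of each edge, and every group contains an edge. Therefore
$$\|p(L)x(0)\|_\infty=\|p(\mathcal L)g\|_\infty\quad\text{for every real polynomial }p.\tag{14}$$

Now fix a trajectory as in the theorem. Its mean is zero, so $\|x(T)\|_\infty\le\varepsilon M$.

**Step 3: the constraints limit the steps.** Put $\sigma_k=\sum_{i<k}|s_i|$ and $h_j=D/(40a_j)$. We claim that, for $k\le T$ and $0\le j\le J$,
$$\sigma_k\le h_j\quad\Longrightarrow\quad\|x(k)\|_\infty\ge\frac M2,\qquad k<T,\qquad|s_k|\le\frac{4\sqrt D}{a_jK}.\tag{15}$$

Consider module (M1) with $a=a_j$. Except at the root and the leaves, $\Gamma f=\zeta f$, where
$$\zeta=a(3-2e^{\mathrm i\theta}-e^{-\mathrm i\theta}),\qquad0\le\operatorname{Re}\zeta\le\frac{3a}{2D},\qquad\frac a{2\sqrt D}\le|\zeta|\le6a.$$
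Let $v$ have depth $D$. Its distance from the root and from the leaves is at least $D$, and $\|\Gamma\|_\infty\le6a$. Hence
$$(\Gamma^mf)_v=\zeta^mf_v\quad(m\le D),\qquad|(\Gamma^mf)_v-\zeta^mf_v|\le2(6a)^m\quad(m>D).\tag{16}$$

Let $p_{k,m}$ be the coefficient of $z^m$ in $p_k$. Then $|p_{k,m}|\le\sigma_k^m/m!$, so for $m\ge D$,
$$|p_{k,m}|(6a)^m\le(6e/40)^m\le2^{-m}.$$
Also
$$|p_k(\zeta)|\ge\prod_{i<k}(1-|s_i|\operatorname{Re}\zeta)\ge1-\sigma_k\operatorname{Re}\zeta\ge0.96.$$
Together with (16), these estimates give
$$|(p_k(\Gamma)f)_v|\ge0.96-2^{1-D},\qquad|(\Gamma p_k(\Gamma)f)_v|\ge\frac{0.48\,a}{\sqrt D}-24a\,2^{-D}.$$
For large $D$, (13) and (14) yield $\|x(k)\|_\infty\ge M/2$ and $\|Lx(k)\|_\infty\ge Ma/(4\sqrt D)$. The first inequality forces $k<T$. The second, combined with the constraint $|s_k|\,\|Lx(k)\|_\infty\le M/K$, completes the proof of (15).

**Step 4: counting steps at each scale.** By (15), there is a first index $k_j\le T$ with $\sigma_{k_j}>h_j$. Set $k_{-1}=0$. All steps with index less than $k_j$ have modulus at most $\vartheta h_j$, where $\vartheta=160/(K\sqrt D)\le1/2$.

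For $j\ge1$, it follows that $\sigma_{k_{j-1}}\le(1+\vartheta)h_{j-1}\le3h_j/4$. The bound $\sigma_{k_{j-1}}\le3h_j/4$ is trivial for $j=0$. Thus $k_j-k_{j-1}\ge1/(4\vartheta)$, and summing over $j$ gives
$$T\ge(J+1)K\sqrt D/640.\tag{17}$$

Suppose all gains lie in $[0,1]$. Then $T\ge\sigma_T>h_J\ge D/(520\lambda)$. Module (M3) with $z=a_J$ gives $(1-a_J)^T\le p_T(a_J)\le\varepsilon$, so $T\ge\ln(1/\varepsilon)/(26\lambda)$. With (17), this proves (ii).

Under rule (3), we have $0<s_k\le M/(K\|x(k)\|_\infty)\le2/K$ for $k<k_J$. Hence $T\ge Kh_J/2$, which proves (iii).

**Step 5: arbitrary real gains.** The parameter restrictions give $\Phi_{\rm acc}=O(n^{1/20})$, while $\sqrt Q=\Theta(n^{1/12})$. We may therefore assume that $T\le\sqrt Q/2$.

By (M3), $|p_T|\le\varepsilon$ on a grid of spacing $a_0/Q$ in $\mathcal I=[a_J,a_0]$, including both endpoints. Since $|\mathcal I|\ge a_0/2$, Markov's inequality gives
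$$\max_{\mathcal I}|p_T|\le\varepsilon+\frac{2T^2}Q\max_{\mathcal I}|p_T|,$$
and so $\max_{\mathcal I}|p_T|\le2\varepsilon$.

Map $\mathcal I$ onto $[-1,1]$ by $w=1-2(z-a_J)/|\mathcal I|$. For complex $z$, we have $|w-1|\le d:=96(|z|+a_J)$. Hence
$$|w\pm\sqrt{w^2-1}|\le1+d+\sqrt{d(2+d)}=e^{\operatorname{arcosh}(1+d)}\le e^{\sqrt{2d}}.$$
Bernstein's bound now gives
$$|p_T(z)|\le2\varepsilon\exp\big(14T\sqrt{|z|+a_J}\big),\qquad z\in\mathbb C.\tag{18}$$
We draw three conclusions.

First, $p_T(0)=1$ and $\varepsilon\le1/4$ imply
$$T\ge\frac{\ln(1/\varepsilon)}{28\sqrt{a_J}}.\tag{19}$$

Second, Cauchy's estimate on $|z|=12a_J$ gives $|p_{T,m}|(6a_J)^m\le2^{-m}e^{51T\sqrt{a_J}}$. Module (M2) satisfies (16) with $\zeta=0$, and $|(p_T(\Gamma)\mathbf 1)_v|\le\varepsilon$. Therefore
$$\tfrac34\le|(p_T(\Gamma)\mathbf 1)_v-1|\le2^{1-D}e^{51T\sqrt{a_J}},$$
so
$$T=\Omega\big(D/\sqrt\lambda\big).\tag{20}$$

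Third, each nonzero step $s$ contributes a zero $1/s$ of $p_T$. By Jensen's bound and (18), at most $14T\sqrt{e/y+a_J}$ steps have modulus greater than $y$. By (15), the steps with index less than $k_J$ have modulus at most $S=4\sqrt D/(a_JK)$. If $K\ge\sqrt D$, then $Sa_J\le4$, and
$$h_J<\sigma_{k_J}\le\int_0^S14T\sqrt{e/y+a_J}\,dy\le14T\big(2\sqrt{eS}+S\sqrt{a_J}\big)\le75\,T\sqrt S.$$
Substituting the values of $h_J$ and $S$ gives
$$T=\Omega\big(\sqrt{K/\lambda}\;D^{3/4}\big).\tag{21}$$
If $K<\sqrt D$, then (21) follows from (20).

Inequalities (17), (19), (20) and (21) bound $T$ below by a constant multiple of each term of $\Phi_{\rm acc}$. This proves (i). ∎

## References

[1] M. Fabris, M. D. Bellinazzi, A. Furlanetto and A. Cenedese, "Adaptive consensus-based reference generation for the regulation of open-channel networks," arXiv:2307.12233, 2023.

[2] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

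[3] B. Charron-Bost, "Geometric bounds for convergence rates of averaging algorithms," arXiv:2007.04837, 2020.

[4] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, vol. 32, 1953.

[5] J.-W. Yi, L. Chai and J. Zhang, "Average consensus by graph filtering: New approach, explicit convergence rate and optimal design," arXiv:1808.01418, 2018.

[6] E. Montijano, J. I. Montijano and C. Sagüés, "Chebyshev polynomials in distributed consensus applications," arXiv:1111.4825, 2011.

[7] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin and A. Gasnikov, "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824, 2026.

[8] T. Yang, Z. Meng, D. V. Dimarogonas and K. H. Johansson, "Global consensus for discrete-time multi-agent systems with input saturation constraints," *Automatica*, vol. 50, 2014.

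[9] S. Grewenig, J. Weickert and A. Bruhn, "From box filtering to fast explicit diffusion," in *Pattern Recognition (DAGM)*, 2010.

[10] V. I. Lebedev and S. A. Finogenov, "Ordering of the iterative parameters in the cyclical Chebyshev iterative method," *USSR Comput. Math. Math. Phys.*, vol. 11, 1971.

[11] N. Agarwal, S. Goel and C. Zhang, "Acceleration via fractal learning rate schedules," in *Proc. ICML*, 2021; arXiv:2103.01338.

[12] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[13] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[14] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[15] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He, "Lower bounds for anytime acceleration of gradient descent," arXiv:2607.02053, 2026.
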